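# Approximating extreme points of compact convex sets in $\mathbb{R}^\infty$: an elementary proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a nonempty compact convex set in the nonnegative orthant of the product space $\mathbb{R}^\infty$. Cross, Romeijn, and Smith showed that the sets of extreme points of the finite dimensional projections of $S$ converge, in the sense of Kuratowski, to the closure of the set of extreme points of $S$. We give a short proof. Its main step is a two-line identity: the mean absolute deviation of a convex combination, in any one coordinate, is the extent in that coordinate of a chord bisected by the mean. The only result on convex sets that the proof quotes is Minkowski's theorem in $\mathbb{R}^N$. Using the unbounded form of Minkowski's theorem, we also show that compactness can be weakened to closedness of $S$ and of its projections. As an application, we remove the compactness assumption from an integrality theorem for extendable, lower block-triangular, totally unimodular systems.

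**Key words.** Extreme points, projections, Kuratowski convergence, infinite dimensional convex sets, total unimodularity.

## 1 Introduction

A plan over an infinite horizon is a point of $\mathbb{R}^\infty$, and the feasible plans often form a compact convex set. A continuous concave cost then has an extreme point among its minimizers. It is therefore useful to know which properties of finite horizon extreme points, such as integrality, carry over to the infinite horizon.

Cross, Romeijn, and Smith (1997, 1998) supplied the tool for this. Let $S$ be a nonempty compact convex subset of the nonnegative orthant of $\mathbb{R}^\infty$, with set of extreme points $E$. Let $E_N$ be the set of extreme points of its projection onto the first $N$ coordinates. Their main result, theorem 3.9 of the 1997 report, is that
$$\lim_{N\to\infty}E_N=\overline{E}.$$
(All numbered references to their work are to that report.) The difficulty is to approximate a given point of $E$ by points of $E_N$, since its own projections need not be extreme.

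Their proof first establishes that the projections converge and that $\lim E_N$ exists. It then approximates exposed points, using Berge's Maximum Theorem and Bauer's Minimum Principle, and finally invokes the theorem of Klee (1958) that every extreme point is a limit of exposed points. The last step needs care, because Klee's theorem concerns normed spaces. A continuous linear functional on $\mathbb{R}^\infty$ involves only finitely many coordinates, so the cube $[0,1]^\infty$ has no exposed points at all. One can repair the step by rescaling $S$ into $\ell^2$.

The shortest alternative we know goes through Milman's converse to the Krein-Milman theorem, which says that if a subset of $S$ has dense convex hull in $S$, then its closure contains $E$. Jerison (1954) has a closely related result on the extreme points of a decreasing sequence of compact convex sets. Quoting Milman's theorem, however, only moves the difficulty into its proof. One standard proof covers the subset by finitely many small compact convex sets and uses the compactness of the convex hull of their union (Rudin, 1991, theorem 3.25). Another uses the existence of representing measures together with Bauer's theorem that an extreme point has only one such measure (Phelps, 2001, section 1).

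Our proof needs no exposed points, separation theorem, covering argument, or limit of measures. We write the projection of $x\in E$ as an average of points of $E_N$. Sorting each of these points against $x$ in one coordinate, and averaging, gives a chord of $S$ whose midpoint is almost $x$. Such chords must be short because $x$ is extreme. Hence the points being averaged are, on average, close to $x$.

The ingredients have precedents. The conclusion just described is an approximate, finitely supported form of Bauer's theorem. The sorting is a finite version of exchanging two functions on a set, a device familiar from Olech's lemma in set-valued integration (on that lemma, see Artstein and Rzeżuchowski, 1991). The easy half of the theorem rests on lemma 3.4 of Cross, Romeijn, and Smith, which we reprove by the standard method of maximizing a strictly convex function. Our contribution is to use the exchange to obtain the hard half directly from the definition of an extreme point.

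Section 2 fixes notation, and section 3 contains the whole proof. Section 4, which is not needed for the main theorem, treats closed sets with closed projections and applies the result to linear systems.

## 2 Mathematical framework

Until section 4, $S$ is a nonempty compact convex subset of the nonnegative orthant of $\mathbb{R}^\infty$. The product topology, which is that of coordinatewise convergence, is induced by the metric
$$d(x,y)=\sum_{j=1}^\infty 2^{-j}\min\{1,|x_j-y_j|\}.$$

### 2.1 Extreme points

**Definition 2.1** *A point $x$ of a convex set $K$ is* extreme *if $u,v\in K$ and $u+v=2x$ imply $u=v=x$.*

We quote one classical fact (Rockafellar, 1970, corollary 18.5.1).

**Lemma 2.2 (Minkowski)** *Each point of a compact convex subset of $\mathbb{R}^N$ is a convex combination of finitely many extreme points of that subset.*

### 2.2 Projections

Put $p_N(x)=(x_1,\dots,x_N,0,0,\dots)$ and $S_N=p_N(S)$. Then $S_N$ is a compact convex subset of a copy of $\mathbb{R}^N$, and
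$$d(x,p_N(x))\le 2^{-N}\qquad\text{for all }x. \tag{1}$$
We write $E$ and $E_N$ for the sets of extreme points of $S$ and $S_N$.

### 2.3 Convergence of sets

For sets $K_N\subseteq\mathbb{R}^\infty$, the lower limit $\liminf K_N$ consists of the points $x$ with $d(x,K_N)\to0$. Equivalently, $x$ is a limit of points $x^N\in K_N$. The upper limit $\limsup K_N$ consists of the points for which this holds along some subsequence. When the two limits coincide, their common value is the *Kuratowski limit* $\lim K_N$. The lower limit is closed, since $d(x,K_N)\le d(x,y)+d(y,K_N)$.

## 3 Convergence of projections

We first lift extreme points from $S_N$ to $S$.

**Lemma 3.1** $E_N\subseteq p_N(E)$ *for every $N$.*

**Proof:** Let $e\in E_N$. The function $f(y)=\sum_j2^{-j}\exp(-y_j)$ is continuous and strictly convex on the nonnegative orthant. Let $x$ maximize it over the nonempty compact set $F=\{y\in S:p_N(y)=e\}$. Suppose that $u,v\in S$ and $u+v=2x$. Since $e$ is extreme in $S_N$, both $u$ and $v$ lie in $F$. If $u\ne v$, then $f(x)<\frac12(f(u)+f(v))\le f(x)$, which is absurd. So $x\in E$. □

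The other direction rests on the following exchange.

**Lemma 3.2** *Let $x,y^1,\dots,y^m\in S$, let $\lambda_1,\dots,\lambda_m\ge0$ sum to one, and fix a coordinate $j$. There are $u,v\in S$ with*
$$u+v=x+\sum_i\lambda_iy^i\qquad\text{and}\qquad u_j-v_j=\sum_i\lambda_i\,|y^i_j-x_j|.$$

**Proof:** Let $(u^i,v^i)$ be $(y^i,x)$ if $y^i_j\ge x_j$, and $(x,y^i)$ otherwise. Take $u=\sum_i\lambda_iu^i$ and $v=\sum_i\lambda_iv^i$. □

**Lemma 3.3** $E\subseteq\liminf_{N\to\infty}E_N$.

**Proof:** Let $x\in E$. For each $N$, lemma 2.2 gives a finite convex combination
$$p_N(x)=\sum_i\lambda_i\,p_N(y^i),\qquad y^i\in S,\quad p_N(y^i)\in E_N, \tag{2}$$
whose points and weights depend on $N$. Put $a^N_j=\sum_i\lambda_i|y^i_j-x_j|$.

Fix $j$. By lemma 3.2 and (2), there are $u^N,v^N\in S$ with
$$p_N(u^N+v^N)=2p_N(x)\qquad\text{and}\qquad u^N_j-v^N_j=a^N_j. \tag{3}$$
Every subsequential limit $(u,v)$ of $(u^N,v^N)$ in the compact set $S\times S$ satisfies $u+v=2x$, so it equals $(x,x)$. Hence $(u^N,v^N)\to(x,x)$, and $a_j^N\to0$ as $N\to\infty$.

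A minimum is at most an average, so (1) gives
$$d(x,E_N)\;\le\;2^{-N}+\sum_i\lambda_i\,d(x,y^i)\;\le\;2^{-N}+\sum_{j=1}^\infty2^{-j}\min\{1,a^N_j\}.$$
The right side tends to zero, because each term of the series does and the $j$-th term is at most $2^{-j}$. □

The main theorem follows at once.

**Theorem 3.4 (Cross, Romeijn, and Smith)** *If $S$ is a nonempty compact convex subset of the nonnegative orthant of $\mathbb{R}^\infty$, then*
$$\lim_{N\to\infty}E_N=\overline E.$$

**Proof:** By lemma 3.1 and (1), every point of $E_N$ is within $2^{-N}$ of $E$, so $\limsup E_N\subseteq\overline E$. By lemma 3.3 and the closedness of the lower limit, $\overline E\subseteq\liminf E_N$. Finally, $\liminf E_N\subseteq\limsup E_N$ by definition. □

## 4 Extension to unbounded sets and linear systems

### 4.1 Closed sets with closed projections

Cross, Romeijn, and Smith remark that $\lim E_N$ exists and is contained in $\overline E$ whenever $S$ and its projections are closed. The argument above shows that equality holds in this case too. Lemma 3.2 uses only convexity, and nonnegativity supplies the compactness needed in (3).

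In place of lemma 2.2 we use its unbounded form (Klee, 1957; Rockafellar, 1970, theorem 18.5): *each point of a closed convex set $K\subseteq\mathbb{R}^N$ that contains no line is a convex combination of extreme points of $K$ plus a vector $r$ with $K+r\subseteq K$.*

**Theorem 4.1** *Let $S$ be a nonempty closed convex subset of the nonnegative orthant of $\mathbb{R}^\infty$, and suppose that every $S_N$ is closed. Then $\lim_{N\to\infty}E_N=\overline E$.*

**Proof:** It suffices to recover lemmas 3.1 and 3.3.

For lemma 3.1 we proceed one coordinate at a time, as Cross, Romeijn, and Smith do. Given $e\in E_N$, put $x_k=e_k$ for $k\le N$. For $n\ge N$, let $x_{n+1}$ be the least $t$ with $(x_1,\dots,x_n,t,0,\dots)\in S_{n+1}$. Such $t$ form a nonempty closed subset of $[0,\infty)$, so the least one exists. For every $n$, some point of $S$ agrees with $x$ in the first $n$ coordinates, so $x\in S$ by closedness.

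Suppose that $u,v\in S$ and $u+v=2x$. Then $p_N(u)=p_N(v)=e$. If $u$ and $v$ agree with $x$ in the first $n\ge N$ coordinates, minimality gives $u_{n+1},v_{n+1}\ge x_{n+1}$, and so both equal $x_{n+1}$. By induction $u=v=x$. Thus $x\in E$ and $p_N(x)=e$.

For lemma 3.3, let $x\in E$. Equation (2) now has an extra term $r$ on its right side, where $S_N+r\subseteq S_N$. This inclusion forces $r\ge0$. Define $a_j^N$ as before, fix $j$, and take $u,v$ from lemma 3.2. Put $v^N=v$, and choose $u^N\in S$ with $p_N(u^N)=p_N(u)+r$. For $N\ge j$ we obtain
$$p_N(u^N+v^N)=2p_N(x)\qquad\text{and}\qquad u_j^N-v_j^N\ge a_j^N.$$
By nonnegativity, $u^N_k$ and $v^N_k$ lie in $[0,2x_k]$ once $N\ge k$. By a diagonal argument, every subsequence of $(u^N,v^N)$ therefore has a convergent subsequence. Its limit lies in $S\times S$ because $S$ is closed, and so equals $(x,x)$. Hence $a_j^N\to0$, and the final estimate in the proof of lemma 3.3 applies unchanged. □

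### 4.2 Total unimodularity

Let $A$ be an infinite lower block-triangular matrix with finite blocks, and let $S=\{x\in\mathbb{R}^\infty:Ax=b,\ x\ge0\}$. The system is *extendable* if, for every $n$, each nonnegative solution of the first $n$ blocks of equations in the first $n$ blocks of variables can be continued to a point of $S$. The matrix $A$ is *totally unimodular* if all its finite square submatrices have determinant $0$ or $\pm1$. The following is theorem 4.3 of Cross, Romeijn, and Smith without its compactness assumption.

**Corollary 4.2** *If this system is extendable, $A$ is totally unimodular, and $b$ is integer valued, then every extreme point of $S$ is integer valued.*

**Proof:** Assume that $S$ is nonempty. It is closed because each equation involves finitely many variables. When $N$ is the last index of a block of variables, extendability makes $S_N$ the set of nonnegative solutions of a finite totally unimodular system with integer right side. For these $N$, the points of $E_N$ are integer valued (Schrijver, 1986, chapter 19). Every other $S_N$ is a projection of one of these polyhedra, and so is closed. By theorem 4.1, each point of $E$ is a coordinatewise limit of integer valued points, and is therefore integer valued. □
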